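# A Short Convergence Proof for Strategy Iteration in Finite Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao, Chandrasekaran, and Nair asserted that two algorithms converge in every finite two-person zero-sum discounted stochastic game. For the first algorithm, we prove the assertion in full from one elementary inequality. The proof uses neither a fixed-point theorem nor value iteration, and it yields the existence of the value. For the second algorithm, the assertion is false, as van der Wal showed. We prove that its iterates converge in every game, under every resolution of ties, if and only if the discount factor is below 1/3. A modification of one step gives monotone convergence for every discount factor below 1.

## 1. Introduction

A stochastic game is played over a finite set of states. At each period the two players choose actions, which determine a payment and the distribution of the next state. Shapley (Ref. 1) proved, by successive approximation, that the discounted zero-sum game has a value and stationary optimal strategies. Howard (Ref. 2) introduced policy iteration for one player. Hoffman and Karp (Ref. 3) and Pollatschek and Avi-Itzhak (Ref. 4) extended it to two players in different ways.

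Rao, Chandrasekaran, and Nair (Ref. 5) studied both extensions under discounting. Their Algorithm I, now called strategy iteration, evaluates a strategy against a best reply. Their Algorithm II, which is the iteration of Ref. 4, evaluates a pair of strategies against each other. Their main result asserts that both converge. **This assertion cannot be proved as it stands**, because van der Wal (Ref. 6) showed that Algorithm II need not converge.

The assertion about Algorithm I is true. The simplest proof known to us compares the algorithm with value iteration, using monotone contractions; see Denardo (Ref. 7) and Ref. 6. Accounts for games of perfect information are given by Hansen, Miltersen, and Zwick (Ref. 8) and by Akian and Gaubert (Ref. 9). For Algorithm II, Filar and Tolwinski (Ref. 10) proposed adding a line search. Badger, Huang, and Petrik (Ref. 11) showed that this can also fail and gave a convergent variant. Another convergent variant is due to Winnicki and Srikant (Ref. 12).

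Here, we first give a shorter proof for Algorithm I, covering the value, the strategies, and the stopping rule. The only result of game theory that it uses is the minimax theorem for matrices. Secondly, we determine the discount factors for which the iteration of Algorithm II always converges, and we repair it for the others. Finally, we compare our proof with the earlier ones.

## 2. Stochastic Games with Discounting

The states are $1,\dots,N$. In state $i$, Players I and II choose actions $k$ and $l$ from finite sets. Player II pays $q_i^{kl}$ to Player I, and the next state is $j$ with probability $p_{ij}^{kl}$. The payoff is the expected sum of the payments, discounted by a factor $\beta$ with $0\le\beta<1$. As in Ref. 5, we take $q_i^{kl}\ge0$, which can be arranged by adding a constant.

Stationary strategies $x=(x_i)$ and $y=(y_i)$ assign a mixed action to each state. A strategy is *$\varepsilon$-optimal* if it guarantees the value to within $\varepsilon$, from every state and against every opposing strategy, stationary or not.

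Inequalities between vectors are componentwise, and a scalar added to a vector or matrix is added to each entry. Put
$$m(u)=\max_i u_i,\qquad \|u\|=\max_i|u_i|.$$
Note that $m(u)$ may be negative. For $u\in\mathbb R^N$, let $G_i(u)$ be the matrix with entries
$$q_i^{kl}+\beta\sum_j p_{ij}^{kl}u_j,$$
and define
$$(T_{xy}u)_i=x_i^{\top}G_i(u)\,y_i,\qquad (T_yu)_i=\max_{x_i}\,(T_{xy}u)_i,\qquad (Tu)_i=\min_{y_i}\,(T_yu)_i .$$

We say that $(x,y)$ *solves the games at $u$* if $(x_i,y_i)$ is a saddle point of $G_i(u)$ for each $i$. Such a pair exists by the minimax theorem, which states that every finite matrix game has a saddle point in mixed actions. From the definitions,
$$Tu\le T_yu\ \text{ for all }y,\qquad Tu=T_yu=T_{xy}u\ \text{ if $(x,y)$ solves the games at }u. \tag{1}$$

Entry by entry, $G_i(u)\le G_i(w)+\beta\,m(u-w)$. Averages, maxima, and minima preserve this inequality. Therefore each of the operators $F=T_{xy},\,T_y,\,T$ satisfies
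$$Fu\le Fw+\beta\,m(u-w). \tag{2}$$
Exchanging $u$ and $w$ gives $\|Fu-Fw\|\le\beta\|u-w\|$, so $F$ is continuous and has at most one fixed point. Inequality (2) is a known one-sided form of Blackwell's monotonicity and discounting conditions (Ref. 13); see also Gunawardena and Keane (Ref. 14).

## 3. Algorithms

### 3.1. Algorithm I

Choose any stationary strategy $y^{(0)}$, and repeat the following steps for $r=0,1,2,\dots$.

*Step (1).* Find the solution $v^{(r)}$ of $v=T_{y^{(r)}}v$.

*Step (2).* Choose any pair $(x^{(r+1)},y^{(r+1)})$ that solves the games at $v^{(r)}$.

Step (1) is the one-player problem of Ref. 2. For completeness, its solvability is verified after the proof.

**Theorem 1.** For every game of Section 2 and every run of Algorithm I, the following hold.

(a) The equation $v=Tv$ has a unique solution $v^*$, and
$$v^*\le v^{(r+1)}\le Tv^{(r)}\le v^{(r)},\qquad \|v^{(r)}-v^*\|\le\beta^r\|v^{(0)}-v^*\|.$$

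(b) The game has value $v^*$. The strategies $x^{(r+1)}$ and $y^{(r+1)}$ are $\varepsilon$-optimal with $\varepsilon=2\|v^{(r)}-v^*\|/(1-\beta)$. Every limit point of these pairs is a pair of optimal strategies.

(c) If $v^{(r+1)}=v^{(r)}$, then $v^{(r)}=v^*$, and $x^{(r+1)}$ and $y^{(r+1)}$ are optimal.

**Proof.** (a) Write $v=v^{(r)}$, $w=v^{(r+1)}$, $y=y^{(r+1)}$, and $M=m(w-v)$. By (1), we have $T_yv=Tv\le T_{y^{(r)}}v=v$. Hence (2) gives
$$w=T_yw\le Tv+\beta M\le v+\beta M. \tag{3}$$
The two ends of (3) give $M\le\beta M$, so $M\le0$. Putting this back into (3), we obtain
$$v^{(r+1)}\le Tv^{(r)}\le v^{(r)}. \tag{4}$$

Since the payments are nonnegative, Step (1) shows that the least component $\mu$ of $v^{(r)}$ satisfies $\mu\ge\beta\mu$, so $\mu\ge0$. Thus $v^{(r)}$ decreases to a limit $v^*$. Letting $r\to\infty$ in (4) shows that $v^*$ is a fixed point of $T$, hence the only one. The rate follows from (4) and (2):
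$$0\le v^{(r+1)}-v^*\le Tv^{(r)}-Tv^*\le\beta\,m(v^{(r)}-v^*).$$

(b) We use the usual telescoping argument. Let $(x,y)$ solve the games at any vector $u$, and put $\delta=\|Tu-u\|$. Denote the state and the payment at time $t$ by $s_t$ and $R_t$. If Player II uses $y$, then, whatever Player I does,
$$E[R_t+\beta u_{s_{t+1}}]\le E[(T_yu)_{s_t}]\le E[u_{s_t}]+\delta .$$
Multiply by $\beta^t$ and sum over $t\ge0$. This shows that the payoff from state $i$ is at most $u_i+\delta/(1-\beta)$. Symmetrically, $x$ guarantees at least $u_i-\delta/(1-\beta)$.

For $u=v^*$ we have $\delta=0$. So $v^*$ is the value, and any pair solving the games at $v^*$ is optimal. For general $u$, we have $\delta\le(1+\beta)\|u-v^*\|$, and therefore
$$x\text{ and }y\text{ are $\varepsilon$-optimal with }\ \varepsilon=2\|u-v^*\|/(1-\beta). \tag{5}$$
Take $u=v^{(r)}$ to get the stated bound. The saddle-point inequalities pass to the limit, so every limit point of the pairs solves the games at $v^*$.

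(c) By (4), $v^{(r)}=Tv^{(r)}$. Hence $v^{(r)}=v^*$, and $\varepsilon=0$ in (b). ∎

*Solvability of Step (1).* Fix $y$. Each $T_{xy}$ has the form $u\mapsto q+\beta Pu$ with $P$ stochastic. Since $z=\beta Pz$ forces $\|z\|=0$, the matrix $I-\beta P$ is invertible, and $T_{xy}$ has a fixed point. Among the finitely many fixed points belonging to pure $x$, let $u$ have the largest sum of components. Clearly $u\le T_yu$.

Choose a pure $x'$ with $T_{x'y}u=T_yu$, and let $w=T_{x'y}w$. By (2),
$$u\le T_{x'y}u\le w+\beta\,m(u-w).$$
As in (3), this gives $u\le w$. The choice of $u$ forces $u=w$, and so $T_yu=u$.

### 3.2. Algorithm II

Put $V^{(0)}=0$, and repeat the following steps for $r=1,2,\dots$.

*Step (1).* Choose a pair $(x,y)$ that solves the games at $V^{(r-1)}$, and put $g^{(r)}=TV^{(r-1)}$.

*Step (2).* Solve the linear system $U=T_{xy}U$, and put $V^{(r)}=U$.

Ref. 5 asserts that the iterates converge to $v^*$, with
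$$V^{(0)}\le g^{(1)}\le V^{(1)}\le g^{(2)}\le\cdots\le v^*. \tag{6}$$
It also stops the iteration if $V^{(r)}=g^{(r)}$. We discuss this test separately after the proof.

**Theorem 2.** Consider the iteration of Steps (1) and (2).

(a) If $\beta<1/3$, then, for every game and every run,
$$\|V^{(r)}-v^*\|\le\Big(\frac{2\beta}{1-\beta}\Big)^r\|v^*\|\longrightarrow0 .$$

(b) If $1/3\le\beta<1$, there is a game with two states, two actions for each player, and nonnegative payments in which a run alternates forever between two distinct vectors. For $\beta>1/3$, it is the only possible run.

**Proof.** (a) This is the familiar estimate for greedy policies; compare Singh and Yee (Ref. 15) and Ref. 12. Let $V=V^{(r-1)}$. By (1),
$$U-v^*=(T_{xy}U-T_{xy}V)+(TV-Tv^*).$$
Hence
$$\|U-v^*\|\le\beta\|U-V\|+\beta\|V-v^*\|\le\beta\|U-v^*\|+2\beta\|V-v^*\|,$$
and the bound follows by induction.

(b) If $\beta>1/3$, choose $0<\eta\le1$ with $2+\eta<4\beta/(1-\beta)$. If $\beta=1/3$, put $\eta=0$. Let the payment matrices in states 1 and 2 be
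$$\begin{pmatrix}3&4\\5+\eta&5\end{pmatrix},\qquad\begin{pmatrix}1&2\\1-\eta&3\end{pmatrix}.$$
The action pair $(2,1)$ sends the play to the other state. Every other pair leaves the state unchanged. With $d=u_1-u_2$,
$$G_1(u)=\beta u_1+\begin{pmatrix}3&4\\5+\eta-\beta d&5\end{pmatrix},\qquad G_2(u)=\beta u_2+\begin{pmatrix}1&2\\1-\eta+\beta d&3\end{pmatrix}.$$

A matrix with rows $(a,\,a+1)$ and $(t,\,a+2)$ has a saddle point at $(1,1)$ if $t\le a$, and at $(2,2)$ if $t\ge a+2$. When the inequality is strict, each action of the saddle point is the only best reply to the other, so the optimal mixed actions are unique. Two cases arise.

- If $d=0$, Step (1) may select $(2,2)$ in state 1 and $(1,1)$ in state 2. The next iterate is $(5,1)/(1-\beta)$, for which $d=4/(1-\beta)$.
- If $d=4/(1-\beta)$, then $\beta d\ge2+\eta$, and Step (1) may select $(1,1)$ in state 1 and $(2,2)$ in state 2. The next iterate is $(3,3)/(1-\beta)$, for which $d=0$.

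Starting from $V^{(0)}=0$, the two cases alternate. For $\beta>1/3$, all the inequalities are strict, so the selections are forced. ∎

For example, $\beta=1/2$ and $\eta=1$ give the run
$$(0,0),\ (10,2),\ (6,6),\ (10,2),\ \dots,$$
while substitution shows that $v^*=(8,4)$. The argument of Ref. 5 thus fails at its claim that $V^{(0)}\le v^*$ implies $V^{(1)}\le v^*$.

The stopping test does not interrupt these cycles, because in them $V^{(r)}-g^{(r)}=\beta(V^{(r)}-V^{(r-1)})\ne0$. Moreover, the test can accept a wrong answer for every $\beta>0$. Let state 2 be absorbing with payment 0. In state 1, let Player I choose between receiving $2$ and moving to state 2, or receiving $2-\beta$ and staying. Then $V^{(1)}=g^{(1)}=(2,0)$, although staying forever yields $(2-\beta)/(1-\beta)>2$. A valid test is $g^{(r)}=V^{(r-1)}$, which says that $V^{(r-1)}$ is the fixed point of $T$.

### 3.3. Modified Algorithm II

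Keep $V^{(0)}=0$ and Step (1), and replace Step (2) by the following.

*Step (2′).* Solve $U=T_{xy}U$, and put
$$c=\frac{m(U-TU)}{1-\beta},\qquad V^{(r)}=\max\{g^{(r)},\,U-c\},$$
where the maximum is componentwise.

The vector $U-c$ is the lower bound of MacQueen (Ref. 16). The idea of safeguarding the iteration by a step of value iteration appears in Ref. 11. Each iteration now requires one linear system and two sets of matrix games.

**Theorem 3.** For every game of Section 2, every run of the modified algorithm satisfies (6), and $\|V^{(r)}-v^*\|\le\beta^r\|v^*\|$.

**Proof.** Call $u$ a *subsolution* if $u\le Tu$. By (2), a subsolution satisfies $u\le v^*+\beta\,m(u-v^*)$, and hence $u\le v^*$. Also by (2), $T$ preserves order. So the image under $T$ of a subsolution is a subsolution, and so is the maximum of two subsolutions.

The vector $0$ is a subsolution because the payments are nonnegative. The vector $U-c$ is one because
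$$T(U-c)=TU-\beta c\ge U-(1-\beta)c-\beta c=U-c .$$
By induction, every $V^{(r)}$ is a subsolution, and (6) follows. Finally,
$$0\le v^*-V^{(r)}\le Tv^*-TV^{(r-1)}\le\beta\,m(v^*-V^{(r-1)}).\qquad∎$$

By (5), the strategies generated in Theorems 2(a) and 3 are also $\varepsilon$-optimal, with $\varepsilon$ tending to zero geometrically.

## 4. Comparison of the Proofs

The inequalities (4) appear already in Ref. 5, where they rest on an appeal to Blackwell's work on policy improvement. The rate $\beta^r$ is also known (Refs. 8–9). The simplification lies in how these facts are reached.

The usual proof first obtains $v^*$ from the contraction principle, that is, as the limit of value iteration. It then studies two auxiliary infinite sequences at each iteration of the algorithm, one for each side of $v^*\le v^{(r+1)}\le Tv^{(r)}$. Matrix versions use the series $\sum_n(\beta P)^n$ instead. Table 1 shows what replaces these steps.

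**Table 1. Steps in the proof for Algorithm I, with $y=y^{(r+1)}$.**

| Fact needed | Usual proof | Present proof |
|---|---|---|
| Properties of the operators | Monotonicity and contraction | Inequality (2) |
| $v^{(r+1)}\le Tv^{(r)}$ | Induction on $T_y^nv^{(r)}$, then the contraction principle for $T_y$ | Line (3) |
| Existence of $v^*$ | Contraction principle for $T$ | Limit in (4) |
| $v^*\le v^{(r)}$ | Induction on $T^nv^{(r)}$, then passage to the limit | Immediate from the definition of $v^*$ |

The proof of Theorem 1(a) therefore takes a single limit, that of the algorithm's own iterates. Its devices are classical. Examining a largest component is the discrete maximum principle. Monotone limits of policy iterates are used in Ref. 5 and, for max-min systems with monotone matrices, by Bokanowski, Maroso, and Zidani (Ref. 17). The usual proof is already short, and the saving we claim is the one shown in the table.

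## 5. Discussion and Conclusions

Algorithm I converges because evaluating a strategy against a best reply ensures that $Tv^{(r)}\le v^{(r)}$. Inequality (2) turns this fact into convergence, and Shapley's theorem for the discounted game follows along the way.

Evaluating two fixed strategies against each other ensures no such inequality, and the corresponding half of the result of Ref. 5 is false. Its iteration converges in all games, under all resolutions of ties, exactly when $\beta<1/3$. The possibility of failure is van der Wal's discovery, but we have not found the exact threshold in the literature. With Step (2′), the monotone convergence asserted in Ref. 5 holds for all $0\le\beta<1$.
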